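# Lower Bounds on Universal Features for Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal representation encodes $X\sim D$ so that each task in a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ can later be answered with error at most $\varepsilon$. Hu, Jayant, Li, Okoroafor and Shetty gave a greedy encoder of length $O(d\log(1/\varepsilon))$, where $d$ is the dual VC dimension. They showed that for each class, under its hardest distribution, this is within a factor $O(\log(1/\varepsilon))$ of the optimum. We prove a lower bound that removes this factor. For every class, with or without shared randomness, the optimal length is $\Theta(\log G(d/\varepsilon))$, where $G$ is the dual growth function, and the greedy encoder attains it. The largest possible saving over that encoder is $(2+o(1))\,d\log\log(1/\varepsilon)$ bits. Our lower bound also gives a converse to Haussler's packing lemma. We then construct classes for which reducing the error from $\varepsilon$ to $\varepsilon^K$ multiplies the length by $\Omega(K^2)$, for any $K\le\log(1/\varepsilon)$. In ordinary randomized communication the factor is $O(K)$. We prove that $K^2$ is the worst case, and determine up to constant factors all possible accuracy–length curves.

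**Keywords:** universal representations, growth function, one-way communication complexity, packing numbers

## 1 Introduction

The number of bits needed to support a family of tasks depends on the accuracy required, and the form of this dependence varies with the family. The following three classes all have dual VC dimension $k$.

- *Dense features.* The inputs are $k$-bit strings and each task asks for one bit. The length is $\Theta(k)$ at every accuracy.
- *Sparse features.* The inputs are long strings with at most $k$ ones. The length is $\Theta(k\log(1/\varepsilon))$.
- *Sparse features with constraints.* The ones must also form a clique in a fixed graph. We will find a graph for which $O(k)$ bits suffice at error $2^{-k}$, while $\Omega(k^3)$ bits are needed at error $2^{-k^2}$.

What determines the length for a given class, and which behaviors are possible?

We use the model of Hu et al. (2026). A *universal representation* of length $b$ and error $\varepsilon$ is an encoder $\mathsf{Enc}:\mathcal X\to\{0,1\}^b$ together with a decoder such that
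$$\Pr_{X\sim D}[\mathsf{Dec}(\mathsf{Enc}(X),f)\ne f(X)]\le\varepsilon\qquad\text{for every }f\in\mathcal F.$$
Both maps may depend on $D$. In the public-coin version they also share a random seed, and the probability includes the seed. Let $C_{\det}(\mathcal F,\varepsilon)$ and $C_{\rm pub}(\mathcal F,\varepsilon)$ be the optimal lengths in the two versions, maximized over $D$.

The *dual growth function* $G(t)$ is the largest number of label patterns $(g_1(x),\dots,g_t(x))$ realized by a list of $t$ members of $\mathcal F$. The *dual VC dimension* is the largest $d$ with $G(d)=2^d$. Hu et al. denote it by $d^*$.

Their *entropy-greedy* algorithm repeatedly selects a task that cannot be predicted with error $\varepsilon$ from the tasks selected so far. It then encodes $x$ by the index of its label pattern. Let $\mathrm{Greedy}(\mathcal F,\varepsilon)$ be the largest length it can output, over all $D$ and all choices of tasks. Write $h_2$ for binary entropy.

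**Proposition 1.1** (Kremer et al., 1999; Bar-Yossef et al., 2002; Hu et al., 2026). *Let $1\le d<\infty$ and $0<\varepsilon\le1/4$.*

*(a) Whenever the greedy algorithm has selected $t\ge1$ tasks, $2\varepsilon t<\log G(t)$. It halts with error at most $\varepsilon$, and $\mathrm{Greedy}(\mathcal F,\varepsilon)\le4d\log(1/\varepsilon)$.*

*(b) $C_{\rm pub}(\mathcal F,\varepsilon)\ge(1-h_2(\varepsilon))d\ge d/6$.*

*(c) $C_{\det}(\mathcal F,\varepsilon)\ge\log G(t)-t\,h_2(\varepsilon)$ for every $t$.*

Parts (a) and (b) leave a factor of order $\log(1/\varepsilon)$ for a given class. The same factor separates the stopping threshold $2\varepsilon t$ in (a) from the penalty $t\,h_2(\varepsilon)$ in (c).

### 1.1 Our Contributions

We close this gap for every class.

**Theorem 1.1** (The optimal length for every class). *Let $1\le d<\infty$ and $0<\varepsilon\le1/4$. Put $\Gamma=\log G(\lfloor d/\varepsilon\rfloor)$ and $\beta=\Gamma/d$. Then*
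$$\Gamma-d\log\beta-8d\ \le\ C_{\rm pub}(\mathcal F,\varepsilon)\ \le\ C_{\det}(\mathcal F,\varepsilon)\ \le\ \mathrm{Greedy}(\mathcal F,\varepsilon)\ \le\ \Gamma+d\log\beta+5d.$$
*Moreover, all three lengths lie between $\Gamma/96$ and $7\Gamma$.*

Thus no class allows more than a constant-factor improvement on the greedy encoder, even with shared randomness. The factor tends to one as the length becomes large compared with $d$.

The main step replaces the penalty in (c) by $5\sqrt{\varepsilon t\log G(t)}$. The logarithm in $h_2(\varepsilon)$ arises because an encoder can spend its errors on rare labels, which are expensive to describe. We give each task a random limit on how surprising its label may be, and keep only the inputs that respect every limit. Many inputs survive, and on them each error saves few bits.

Our second result concerns error reduction. For worst-case randomized protocols, a majority of $O(K)$ repetitions reduces the error from $\varepsilon$ to $\varepsilon^K$. Proposition 1.1 gives the same linear cost for universal representations when the initial error is constant. For smaller initial errors the linear bound is false.

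**Theorem 1.2** (Error reduction is quadratic). *For all $0<\varepsilon\le1/4$ and $K\ge1$,*
$$\sup_{\mathcal F}\ \frac{C_{\det}(\mathcal F,\varepsilon^K)}{C_{\det}(\mathcal F,\varepsilon)}=\Theta\big(K\cdot\min\{K,\log(1/\varepsilon)\}\big),$$
*where the supremum is over classes with $1\le d<\infty$. The same holds for $C_{\rm pub}$.*

This quadratic law completes the list of constraints on the *accuracy–length curve* $\varphi_{\mathcal F}(u)=C_{\det}(\mathcal F,2^{-u})$. For $A\ge1$, call a nondecreasing function $\varphi:[2,\infty)\to[1,\infty)$ *$A$-admissible* if, for all $2\le u\le v$,
$$\text{(A1)}\ \ \varphi(v)\le Av\,\varphi(2),\qquad \text{(A2)}\ \ \varphi(v)\le A(v/u)^2\varphi(u),\qquad \text{(A3)}\ \ \min\{u,\varphi(v)\}\le A\varphi(u).$$

**Theorem 1.3** (All accuracy–length curves). *There is an absolute constant $A_0$ such that $\varphi_{\mathcal F}$ is $A_0$-admissible whenever $1\le d<\infty$. Conversely, every $A$-admissible function agrees with the curve of some such class, at all $u\ge2$, up to a factor depending only on $A$.*

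#### 1.1.1 Additional Results

**A converse to the packing lemma.** The uniform metric entropy of any Boolean class at scale $\varepsilon$ is determined, up to a universal constant factor, by one value of its growth function (Corollary 3.3).

**The second-order term.** Both terms $d\log\beta$ in Theorem 1.1 have the right coefficient. On sparse inputs, a deterministic encoder meets the lower bound up to $O(d)$ bits (Proposition 5.1). On another class, the greedy length exceeds the optimum by $(2-o(1))\,d\log\log(1/\varepsilon)$ bits (Theorem 5.3).

### 1.2 Related work

**One-way communication under product distributions.** For finite classes, minimax identifies $C_{\rm pub}$ with one-way complexity under the hardest product distribution, so our theorems apply to that measure too. Kremer et al. (1999) characterized it at constant error. Bar-Yossef et al. (2002) brought in the growth function, with the penalty $t\,h_2(\varepsilon)$. Molinaro et al. (2015) characterized it by covering numbers maximized over distributions on tasks, up to constant changes in length and error. Corollary 3.3 evaluates that maximum. They and Bottesch et al. (2015) also proved linear error reduction starting from constant error. Theorem 1.2 shows that this starting point matters.

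**Packing numbers.** The method of Haussler (1995) bounds $\varepsilon$-packings above by the growth function at $O(d/\varepsilon)$; see Kupavskii and Zhivotovskiy (2017). For a fixed class, packing numbers and growth have the same polynomial exponent as $\varepsilon\to0$ (Assouad, 1983). We know of no earlier converse with constants independent of the class, of $d$ and of $\varepsilon$.

**Growth functions at two scales.** The closest work to Section 4 is that of Bukh and Goaoc (2019). They ask how one value of a growth function limits its eventual polynomial rate, and they refute a conjecture of Bondy and Hajnal using locally sparse random simplicial complexes. Our clique example adapts their idea. Our matching upper bound compares two finite scales. Its proof uses fingerprints in the manner of Kleitman and Winston (1982), chosen by a maximality argument familiar from spread families (Alweiss et al., 2021).

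## 2 Preliminaries

**Notation and measurability.** We write $\log$ for the base-two logarithm and $[n]=\{1,\dots,n\}$. Tasks are measurable, $1\le d<\infty$, and $0<\varepsilon\le1/4$. Implicit constants are absolute unless stated otherwise. We identify binary vectors with sets.

**Fact 2.1.** *Let $V\subseteq\{0,1\}^t$ have VC dimension at most $d$.*

1. *(Sauer–Shelah.) If $t\ge d$, then $|V|\le(et/d)^d$.*
2. *(Haussler et al., 1994.) At most $d|V|$ unordered pairs in $V$ differ in exactly one coordinate.*
3. *(Alon, 1983; Frankl, 1983.) There is a family $\Delta\subseteq2^{[t]}$, closed under taking subsets, such that $|\Delta|=|V|$ and $\Delta$ has at most as many traces as $V$ on each $S\subseteq[t]$.*

The second item has a standard consequence.

**Lemma 2.2** (Slow growth). *For integers $d\le s\le t$, we have $G(t)\le(et/s)^dG(s)$.*

**Proof.** Take $j>d$ tasks with $G(j)$ patterns. Some coordinate accounts for at most $dG(j)/j$ of the pairs in Fact 2.1(2). Deleting it gives $G(j-1)\ge(1-d/j)G(j)$. Multiplying these inequalities yields $G(t)/G(s)\le\binom td/\binom sd\le(et/s)^d$. ∎

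## 3 A matching lower bound for every class

### 3.1 The hard distribution

**Theorem 3.1** (Square-root penalty). *For every $t\ge1$ there is a finitely supported distribution under which every public-coin representation with error at most $\varepsilon$ has length at least*
$$\log G(t)-5\sqrt{\varepsilon t\log G(t)}.$$

The distribution will be uniform on a large set of patterns that is well spread in a weighted Hamming metric. For weights $w_1,\dots,w_t$, write $w(v,y)=\sum_{i:v_i\ne y_i}w_i$ and $W=\sum_iw_i$.

**Lemma 3.2** (Limiting the surprise). *Let $V\subseteq\{0,1\}^t$, $\ell=\ln|V|$ and $\mu=\varepsilon t$, and suppose $\ell>\mu$. There are positive weights and a nonempty $U\subseteq V$ such that*

*(i) $\sum_{v\in U}e^{-w(v,y)}\le e^{\mu}$ for every $y\in\{0,1\}^t$;*

*(ii) $\ln|U|-\varepsilon W-\mu\ge\ell-4\sqrt{\mu\ell}$.*

**Proof.** Let $Y$ be uniform on $V$. For $v\in V$ define
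$$p_i(v)=\Pr[Y_i=v_i\mid Y_{<i}=v_{<i}],\qquad s_i(v)=\ln(1/p_i(v)).$$
Then $\sum_is_i(v)=\ell$ for every $v$. Put $\delta=\mu/\ell\in(0,1)$. Given limits $\lambda\in[0,\infty)^t$, set
$$U_\lambda=\{v\in V:s_i(v)\le\lambda_i\text{ for all }i\},\qquad w_i=\lambda_i+\ln(1/\delta).$$

We first show that (i) holds for every $\lambda$. Fix $y$ and consider the mixture
$$q_i(v)=(1-\delta)\mathbf 1\{v_i=y_i\}+\delta p_i(v).$$
This depends only on $v_{\le i}$, and its values on the one-step extensions of any prefix sum to at most one. Hence $\sum_{v\in V}\prod_iq_i(v)\le1$.

Let $v\in U_\lambda$. If $v_i=y_i$, the weighted AM–GM inequality gives $q_i(v)\ge e^{-\delta s_i(v)}$. Otherwise $q_i(v)=\delta p_i(v)\ge e^{-w_i}$. Therefore $\prod_iq_i(v)\ge e^{-\delta\ell-w(v,y)}$, which proves (i).

Now draw the $\lambda_i$ independently from the exponential distribution with mean $\kappa=\sqrt{\ell/\mu}$. For $s\ge0$,
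$$\mathbb E\big[\mathbf 1\{\lambda_i\ge s\}e^{-\varepsilon\lambda_i}\big]=\frac{e^{-s(1/\kappa+\varepsilon)}}{1+\varepsilon\kappa}.$$
Multiplying over $i$ and summing over $v$ gives
$$\mathbb E\big[|U_\lambda|\,e^{-\varepsilon\sum_i\lambda_i}\big]=\frac{e^{\ell-\ell/\kappa-\varepsilon\ell}}{(1+\varepsilon\kappa)^t}\ge e^{\ell-2\sqrt{\mu\ell}-\varepsilon\ell}.$$
Fix $\lambda$ attaining at least this value and let $U=U_\lambda$. Then
$$\ln|U|-\varepsilon W-\mu\ge\ell-2\sqrt{\mu\ell}-\big(\varepsilon\ell+\mu+2\mu\ln\kappa\big).$$
Since $\ell\le t$, we have $\varepsilon\ell\le\mu$. The bracket is thus at most $2\mu(1+\ln\kappa)\le2\mu\kappa=2\sqrt{\mu\ell}$, which proves (ii). ∎

**Proof of Theorem 3.1.** Let $V$ be the pattern set of $t$ tasks attaining $G(t)$. If $\ln|V|\le\varepsilon t$, the claimed bound is nonpositive. Otherwise apply Lemma 3.2, and let $D$ be uniform on one input for each pattern in $U$.

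Consider a representation of length $b$. Let $y_\omega(v)$ be its vector of $t$ predictions under seed $\omega$ on the input with pattern $v$. For fixed $\omega$ this vector takes at most $2^b$ values, so (i) gives
$$\sum_{v\in U}e^{-w(v,y_\omega(v))}\le2^be^\mu.$$
Each task has error at most $\varepsilon$, so $\mathbb E_{\omega,v}\,w(v,y_\omega(v))\le\varepsilon W$. Jensen's inequality yields $|U|e^{-\varepsilon W}\le2^be^\mu$. By (ii), $b\ln2\ge\ell-4\sqrt{\mu\ell}$. Divide by $\ln2$ and use $4/\sqrt{\ln2}<5$. ∎

### 3.2 Matching the greedy encoder

**Proof of Theorem 1.1.** Let $n=\lfloor d/\varepsilon\rfloor$. By Sauer–Shelah, $1\le\beta\le\log(e/\varepsilon)\le1/\varepsilon$.

For the lower bound take $s=\lfloor d/(\varepsilon\beta)\rfloor$. Then $d\le s\le n$ and $n/s\le2\beta$, so Lemma 2.2 gives $\log G(s)\ge\Gamma-d\log(2e\beta)$. Also $\varepsilon s\log G(s)\le(d/\beta)\Gamma=d^2$. Theorem 3.1 with $t=s$ gives
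$$C_{\rm pub}\ge\Gamma-d\log(2e\beta)-5d\ge\Gamma-d\log\beta-8d.$$
This is at least $\Gamma/4$ when $\beta\ge16$. When $\beta<16$, Proposition 1.1(b) gives $C_{\rm pub}\ge\Gamma/96$.

For the upper bound, suppose the greedy algorithm selects $t=an$ tasks. If $a\le1$, its length is at most $\lceil\Gamma\rceil$. Otherwise, since $\varepsilon n\ge3d/4$, Proposition 1.1(a) and Lemma 2.2 give
$$\tfrac32ad\le2\varepsilon t<\log G(t)\le\Gamma+d\log(ea).$$
As $\log(ea)\le a/2+2$, this forces $a<\beta+2\le3\beta$. The length is then at most
$$\Gamma+d\log(3e\beta)+1\le\Gamma+d\log\beta+5d\le7\Gamma.\qquad∎$$

### 3.3 A converse to the packing lemma

Let $P(\varepsilon)$ be the largest size of a set of inputs with $\Pr_{f\sim Q}[f(x)\ne f(x')]>\varepsilon$ for all distinct members $x,x'$, maximized over finitely supported distributions $Q$ on $\mathcal F$.

**Corollary 3.3.** *We have $\log P(\varepsilon)\ge\Gamma-d\log\beta-8d$ and $\log P(\varepsilon)=\Theta(\Gamma)$.*

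**Proof.** In Lemma 3.2, give task $i$ probability $w_i/W$. By (i), a closed ball of radius $\varepsilon$ contains at most $e^{\varepsilon W+\mu}$ points of $U$. A maximal packing of $U$ therefore has at least $|U|e^{-\varepsilon W-\mu}$ points, so $\log P(\varepsilon)$ obeys the bound of Theorem 3.1. The same volume argument on a shattered set gives $\log P(\varepsilon)\ge(1-h_2(1/4))d\ge d/6$. The lower bounds now follow exactly as in Theorem 1.1.

In the other direction, $\log P(\varepsilon)\le C_{\rm pub}(\mathcal F,\varepsilon/4)+1$ (Hu et al., 2026, Appendix E.2). This is $O(\Gamma)$ by Theorem 1.1 and Lemma 2.2. ∎

## 4 The cost of reducing the error

### 4.1 A quadratic law for growth functions

**Theorem 4.1.** *Let $4d\le s\le t$ be integers, and put $m=s/d$ and $M=t/d$. Then*
$$\log G(t)\le23\Big(\frac{\log M}{\log m}\Big)^2\log G(s).$$

We describe a pattern in stages. Each stage names a few of its ones, and these confine the remaining ones to a set that is $\sqrt m$ times smaller. The number of stages and the cost of a stage each contribute a factor $\log M/\log m$.

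**Proof.** Write $\ell=\log G(s)\ge d$ and $J=\log M/\log m\ge1$. If $m<64$, Sauer–Shelah gives $\log G(t)\le2d\log M\le12J\ell$. Assume $m\ge64$.

Apply Fact 2.1(3) to a pattern set of size $G(t)$, obtaining $\Delta$. Members of $\Delta$ have at most $d$ elements. For real $a$, let $N(a)$ be the largest number of members of $\Delta$ inside a set of at most $a$ points. Then $N(s)\le2^\ell$ and $N(t)=G(t)$. With $r=\lceil4(\ell+1)/\log m\rceil$, we claim that
$$N(a\sqrt m)\le2e^dM^{r-1}N(a)\qquad\text{for all }a\ge s.\tag{1}$$

Let $\mathcal A$ consist of the members of $\Delta$ inside a set $S$ with $|S|\le a\sqrt m$. We may assume $|S|>s$. The family $\mathcal A$ has at most $2^\ell(e|S|/s)^r$ members of size $r$. Indeed, there are none if $r>d$. Otherwise a random $s$-subset of $S$ contains each of them with probability $\binom sr/\binom{|S|}r\ge(s/(e|S|))^r$, and it never contains more than $2^\ell$ of them.

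Let $\theta=d/a$, and let $\deg T$ count the members of $\mathcal A$ containing $T$. Call $T$ *rare* if $\deg T\le\theta^{|T|}|\mathcal A|$. Since $\mathcal A$ is closed under subsets, the fraction of its members that contain a rare $r$-set is at most
$$2^\ell(e|S|\theta/s)^r\le2^\ell(e/\sqrt m)^r\le2^\ell m^{-r/4}\le1/2.$$

Consider any other $x\in\mathcal A$. Start with the rare set $T=\emptyset$, and add elements of $x$ one at a time for as long as this can be done while keeping $T$ rare. The process stops with $|T|<r$. Every $i\in x\setminus T$ then satisfies
$$\deg(T\cup\{i\})>\theta^{|T|+1}|\mathcal A|\ge\theta\deg T.$$
Because $\sum_{i\notin T}\deg(T\cup\{i\})\le d\deg T$, at most $d/\theta=a$ points $i\notin T$ satisfy this inequality. They are determined by $T$, and $x\setminus T\in\Delta$. So each $T$ arises from at most $N(a)$ members $x$. The number of possible sets $T$ is at most
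$$\sum_{j<r}\binom tj\le M^{r-1}(1+1/M)^t\le M^{r-1}e^d.$$
This proves (1).

Starting from $a=s$, we reach $t$ after $\lceil2\log(t/s)/\log m\rceil\le2J$ applications of (1). Since $r-1\le8\ell/\log m$, each adds at most $1+d\log e+8J\ell\le11J\ell$ to $\log N$. Hence $\log G(t)\le\ell+22J^2\ell$. ∎

**Corollary 4.2.** *For $2\le u\le v$, we have $\varphi_{\mathcal F}(v)=O\big((v/u)^2\varphi_{\mathcal F}(u)\big)$.*

**Proof.** Take $s=\lfloor d2^u\rfloor$ and $t=\lfloor d2^v\rfloor$, so that $\log m\ge u/2$ and $\log M\le v$. Apply Theorem 4.1, and Theorem 1.1 at both accuracies. ∎

### 4.2 A quadratic lower bound: cliques in a locally sparse graph

At error $\varepsilon$, Theorem 1.1 involves only $d/\varepsilon$ tasks at a time. We therefore look for a graph that has many cliques in total but few inside any small set of vertices.

**Lemma 4.3.** *For integers $1\le k\le j$, there is a graph on $n=2^{8jk}$ vertices with at least $2^{jk^2}$ cliques of size $k$, in which every set of $\sigma\le2^{4j}$ vertices contains at most $1+\sigma2^{10k}$ cliques.*

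**Proof.** Include each edge independently with probability $p=2^{-8j}$. A fixed set of $1\le\sigma\le2^{4j}$ vertices spans at least $4k\sigma$ edges with probability at most $(\sigma p)^{4k\sigma}\le n^{-2\sigma}$. By a union bound, with probability at least $1/2$ no such set does.

Call the graph *sparse* if every set of $\sigma\le2^{4j}$ vertices spans at most $5k\sigma$ edges. Planting a $k$-clique adds at most $k\sigma$ edges to any $\sigma$-set. So, conditioned on a given $k$-set being a clique, the graph is sparse with probability at least $1/2$. Using $k\le n^{1/4}$,
$$\mathbb E\big[\#\{k\text{-cliques}\}\cdot\mathbf 1\{\text{sparse}\}\big]\ge\tfrac12\binom nkp^{\binom k2}\ge\tfrac12(\sqrt n/k)^k\ge\tfrac12n^{k/4}\ge2^{jk^2}.$$

Fix a sparse graph with at least this many $k$-cliques. Every nonempty set of at most $2^{4j}$ vertices has a vertex with at most $10k$ neighbors in the set. That vertex lies in at most $2^{10k}$ of the set's cliques. Removing such vertices one at a time proves the bound. ∎

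**Proposition 4.4** (A quadratic rise to any height). *For all reals $H\ge U\ge2$ there is a class $\mathcal F_{U,H}$ on a finite domain whose curve $\varphi$ satisfies $\varphi(U)=\Omega(H)$ and, for all $u\ge2$,*
$$\varphi(u)=O\big(\min\{H,\ u+H/U+H(u/U)^2\}\big).$$

**Proof.** Set
$$k=\lfloor\min\{H/U,\sqrt U\}\rfloor,\qquad j=\lceil U/k\rceil,\qquad q=\lceil H/(kU)\rceil.$$
Then $1\le k\le j$, $U\le jk\le2U$ and $H\le qkU\le2H$.

Take the graph of Lemma 4.3. The inputs of a base class $\mathcal B$ are its cliques of size at most $k$, including the empty one. Each vertex gives the task of deciding whether it lies in the input. This class has dual VC dimension $k$, and its number $N$ of inputs satisfies $jk^2\le\log N\le9jk^2$.

For $2\le u\le2j$ we have $k2^u\le2^{4j}$, so Lemma 4.3 and Theorem 1.1 give $\varphi_{\mathcal B}(u)=O(k+u)$. In particular $\varphi_{\mathcal B}(2j)=O(j)$. Corollary 4.2 then gives $\varphi_{\mathcal B}(u)=O(u^2/j)$ for $u\ge2j$.

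The inputs of $\mathcal F_{U,H}$ are $q$-tuples of base inputs, and each task is a base task applied to one component. Sending the whole input costs $O(qjk^2)=O(H)$ bits. Encoding the components separately costs
$$O(qk+qu+qu^2/j)$$
bits, where $qk\le2H/U$ and $q/j\le2H/U^2$. It remains to bound $qu$. If $H/U\le\sqrt U$, then $q\le2$. Otherwise $k\ge\sqrt U/2$, so $j\le8k$ and $u\le j+u^2/j\le8k+u^2/j$. In this case $qu$ is absorbed by the other two terms. This proves the upper bound.

For the lower bound, apply Theorem 3.1 with $t=qn$, for which $G(t)=N^q$. At $\varepsilon=2^{-30U}\le2^{-15jk}$ we have $\varepsilon n\le1/128$, so
$$\varphi(30U)\ge q\big(\log N-5\sqrt{\varepsilon n\log N}\big)\ge\tfrac12q\log N\ge H/2.$$
Corollary 4.2 gives $\varphi(U)=\Omega(H)$. ∎

The choice $U=k^2$, $H=k^3$ gives the third example of the introduction.

**Proof of Theorem 1.2.** Let $L=\log(1/\varepsilon)$. The ratio is $O(K^2)$ by Corollary 4.2 and $O(KL)$ by Proposition 1.1. For the lower bound, take $U=KL$ and $H=KL\min\{K,L\}$ in Proposition 4.4. Then $\varphi(L)=O(L)$ and $\varphi(KL)=\Omega(H)$. Theorem 1.1 transfers both bounds to $C_{\rm pub}$. ∎

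### 4.3 All accuracy–length curves

**Proof of Theorem 1.3.** For the curve of a class, (A1) follows from Proposition 1.1 and (A2) is Corollary 4.2. For (A3), let $N\in[2,\infty]$ be the number of distinct vectors $(f(x))_{f\in\mathcal F}$. Until all of them are distinguished, adding a suitable task creates a new pattern, so $G(t)\ge\min\{t+1,N\}$. Theorem 1.1 gives $\varphi_{\mathcal F}(u)\ge\min\{u,\log N\}/96$ and $\varphi_{\mathcal F}(v)\le7\log N$, which imply (A3).

Conversely, let $\varphi$ be $A$-admissible. Constants may now depend on $A$. Put $H_U=2A\varphi(U)$ and
$$\mathcal U=\{U\in\{2,4,8,\dots\}:U\le H_U\}.$$
Note that $2\in\mathcal U$. Place the classes $\mathcal F_{U,H_U}$, for $U\in\mathcal U$, on disjoint blocks of a domain. Extend each task by zero outside its block, and let $\mathcal F$ be the union.

*Lower bound.* Given $u$, let $U$ be the largest member of $\mathcal U$ with $U\le u$. If $u<2U$, then $\varphi(u)\le4A\varphi(U)$ by (A2). Otherwise $2U\notin\mathcal U$, so $2U>A\varphi(2U)$, and (A3) gives $\varphi(u)\le A\varphi(2U)\le4A^2\varphi(U)$. Concentrating $D$ on block $U$ shows that $\varphi_{\mathcal F}(u)=\Omega(H_U)=\Omega(\varphi(u))$.

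*Upper bound.* We first check that each block needs $O(\varphi(u))$ bits at error $2^{-u}$. For $U\le u$, use $H_U\le2A\varphi(u)$. For $U>u$, conditions (A1) and (A2) bound $H_U/U$ and $H_U(u/U)^2$ by $O(\varphi(u))$. In this case also $u<2A\varphi(U)$, so (A3) gives $u\le2A^2\varphi(u)$.

Given $D$, call a block *heavy* if its mass exceeds $2^{-u}$. The encoder names the heavy block containing $x$, or reports that there is none. On a heavy block it then uses a representation for the conditional distribution. Tasks of the other blocks are answered by zero. Every task has error at most $2^{-u}$.

There are at most $\min\{2^u,|\mathcal U|\}$ heavy blocks. If $\mathcal U$ has a member above $u$, we showed that $u=O(\varphi(u))$. Otherwise $|\mathcal U|\le\max\mathcal U\le2A\varphi(u)$. Either way, naming the block costs $O(\varphi(u))$ bits. Finally, $\mathcal F$ has finite dual VC dimension, by Proposition 1.1(b) applied to its finite subclasses. ∎

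## 5 How many bits can be saved?

Throughout this section, $L=\log(1/\varepsilon)$.

### 5.1 A shorter encoder for sparse inputs

**Proposition 5.1.** *For the coordinate tasks on vectors in $\{0,1\}^T$ with at most $k$ ones,*
$$C_{\det}\le k(L-\log L+2)+2L+2.$$

When $k\ge L$ and $T\ge k/\varepsilon$, this class has $d=k$ and $\Gamma=kL+O(k)$. It therefore attains the lower bound of Theorem 1.1 up to $O(d)$. The encoder saves bits by deliberately erasing some ones.

**Proof.** We use the rounding argument of Beck and Fiala (1981): if every column of a real matrix $B$ has $\ell_1$ norm at most 2, then every $z$ with entries in $[0,1]$ has a binary rounding $\hat z$ with $\|B(\hat z-z)\|_\infty\le2$. To see this, note that the rows with $\ell_1$ mass above 2 on the fractional entries are fewer than those entries. Move the fractional entries, preserving these rows, until one becomes integral, and repeat. A row changes by at most 2 in total once it is no longer preserved.

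Let $\Lambda=\ln(1/\varepsilon)$, $p_i=\Pr[X_i=1]$ and $I=\{i:p_i>\varepsilon\}$. Each input of mass above $\varepsilon/4$ gets its own codeword. For every other $x$ and each $i\in x\cap I$, set $z_{x,i}=\varepsilon/(2p_i)$. Round with respect to the rows
$$\sum_x\frac{4D(x)}\varepsilon z_{x,i}\quad\text{for each }i,\qquad\qquad\sum_i\frac{\ln(1/p_i)}\Lambda z_{x,i}\quad\text{for each }x.$$
Each variable appears in two rows, with coefficients in $[0,1]$.

Encode $x$ by $S(x)=\{i\in x\cap I:\hat z_{x,i}=0\}$, and answer task $i$ by membership in $S(x)$. A row of the first kind is at most 2 before rounding and at most 4 after it. So each task in $I$ has error at most $\varepsilon$. A task outside $I$ has error at most $p_i\le\varepsilon$.

For $a=p_i/\varepsilon>1$, the inequalities $\ln a+\Lambda/(2a)\ge1+\ln(\Lambda/2)$ and $(\ln a)/a\le1/e$ give
$$\Big(1-\frac1{2a}\Big)(\Lambda-\ln a)\le\Lambda-\ln\Lambda.$$
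The rows of the second kind therefore give
$$\sum_{i\in S(x)}\ln(1/p_i)\le R:=k(\Lambda-\ln\Lambda)+2\Lambda.$$
Since $\sum_S\prod_{i\in S}p_i=\prod_i(1+p_i)\le e^k$, at most $e^{R+k}$ sets $S(x)$ occur. The total number of codewords is at most $4/\varepsilon+e^{R+k}\le2e^{R+k}$, which gives the bound. ∎

### 5.2 A long greedy run

The next example runs many binary searches with staggered starting times. Each task then contributes equally to every level of the search.

**Lemma 5.2.** *For sufficiently small $\varepsilon$, there is a sequence of $n=\Theta(L/\varepsilon)$ tasks of dual VC dimension at most 10, on a domain of size at most $\varepsilon^{-3}$, with the following property. Under the uniform distribution, every predictor of a task from its predecessors has error above $\varepsilon$.*

**Proof.** Let $h$ be the largest integer with $h/4^{h+1}>\varepsilon$. Put $n=4^h=\Theta(L/\varepsilon)$. The inputs are the $2n^2$ pairs $(\sigma,y)\in[2n]\times\{0,1\}^{2h}$. For each $\sigma$ and each level $h\le j<2h$, choose an independent uniformly random bijection
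$$\pi_{\sigma,j}:\{0,1\}^j\to\{2^j,\dots,2^{j+1}-1\}.$$
Say that $(\sigma,y)$ *visits* time $\sigma+\pi_{\sigma,j}(y_{\le j})$ at level $j$. For $n<\tau\le2n$, let $f_\tau(\sigma,y)=y_{j+1}$ if the input visits $\tau$ at level $j$, and let it be zero if the input does not visit $\tau$.

Fix any bijections. For each $j$, a uniform input visits $\tau$ at level $j$ with probability $1/(2n)$, and these $h$ events are disjoint. On the $j$-th event, flipping $y_{j+1}$ changes $f_\tau$ but preserves the event and all earlier labels. So any predictor of $f_\tau$ from earlier labels has error at least $h/(4n)>\varepsilon$.

Two fixed inputs with different values of $\sigma$ visit nine common times with probability at most $(h^22^{-h})^9$. There are at most $4\cdot2^{8h}$ pairs, so for large $h$ we can fix bijections for which this never happens. If eleven tasks were shattered, the four patterns with ones on the first nine would then come from a single $\sigma$. But for fixed $\sigma$, the supports of any two tasks are nested or disjoint, so the last two tasks cannot realize four patterns. ∎

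**Theorem 5.3** (The largest saving). *As $\varepsilon\to0$,*
$$\sup_{\mathcal F}\ \frac{\mathrm{Greedy}(\mathcal F,\varepsilon)-C_{\det}(\mathcal F,\varepsilon)}{d}=(2+o(1))\log\log(1/\varepsilon).$$

**Proof.** The upper bound follows from Theorem 1.1 and $\beta\le\log(e/\varepsilon)$.

For the lower bound, take the product of $q=\lceil L\rceil$ independent copies of Lemma 5.2. It has $T=qn$ tasks, dual VC dimension at most $10q$, and at most $2^{3qL}$ label vectors in $\{0,1\}^T$. Add all vectors with at most $k=q\lceil\log L\rceil$ ones, and let $\mathcal F$ consist of the coordinate tasks.

A vector with $k+1$ ones must come from the product. Hence $k\le d\le k+1+10q$, and $d=(1+o(1))k$. Give the added vectors a total mass small enough that each task still has error above $\varepsilon$ given its predecessors. The greedy algorithm can then select all $T$ tasks, so
$$\mathrm{Greedy}(\mathcal F,\varepsilon)\ge\log\binom Tk\ge k\log(T/k)=k\big(L+(1-o(1))\log L\big).$$

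On the other hand, under any distribution an encoder can use one bit to say whether the input comes from the product. It then either names the input with $\lceil3qL\rceil=o(kL)$ bits, or applies Proposition 5.1 to the conditional distribution on the remaining vectors. Thus $C_{\det}(\mathcal F,\varepsilon)\le k(L-\log L)+O(k)$. Subtracting proves the theorem. ∎

Products of Lemma 5.2 also show that the greedy algorithm can make $\Omega((d/\varepsilon)\log(1/\varepsilon))$ selections, matching the upper bound of Hu et al. This says nothing about other ways of selecting tasks.

## 6 Discussion

One value of the dual growth function gives the optimal length of a universal representation up to a constant factor. The entropy-greedy encoder reaches that length on every class, and the examples of Section 5 show how much a different encoder can gain. All these comparisons maximize over $D$ for the given class. They do not assert that the greedy encoder is optimal for each pair $(\mathcal F,D)$.

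We leave two questions. First, does halving the error always cost only $O(d)$ additional bits? Theorem 1.1 and Lemma 2.2 give $O(d\log(2\beta))$. Second, which accuracy–length curves occur for real-valued tasks under absolute loss? Our proof of the quadratic law relies on shifting binary patterns and does not directly extend to that setting.

## AI Disclosure

This paper, including its proofs, was written by Anthropic's Claude. The proofs have not been machine-checked.
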